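# Finding Bounds in Stochastic Average-energy Games Is Undecidable in Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lower-bounded average-energy game, a controller keeps one or more resources non-negative while keeping their long-run average low. Larsen, Laursen, and Zimmermann asked whether *some* bound on this average can be guaranteed. Without randomness, their argument reduces the question to bounding the resources themselves, which is decidable for any number of resources.

We show that fair coin tosses make the question undecidable for two resources, whether the bound has to hold almost surely or in expectation. Then, we consider persistent bounds, which have to hold in expectation after every history. Their existence is in NP ∩ coNP for one resource and undecidable for three. We conclude with a tradeoff in a game with one resource, where a bound in expectation exists exactly if four of its probabilities satisfy a quadratic inequality between their logarithms.

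## 1 Introduction

Games on weighted graphs model controllers that manage a resource in a hostile environment. Player 0, the controller, must never let the accumulated weight, called the energy, become negative. Storing energy has a price as well, and average-energy games [4] ask her to keep its long-run average below a threshold. The motivating example is a pump that fills an oil accumulator.

A designer rarely knows a suitable threshold in advance. Larsen, Laursen, and Zimmermann [12] therefore asked whether there is any threshold that Player 0 can meet. They proved that she can bound the average if, and only if, she can bound the energy itself by some capacity. The existence of a capacity is decidable for any number of resources [11].

Physical systems are also subject to noise, and noise breaks this equivalence. Consider a game with one vertex and two actions. The first adds one unit of energy. The second adds one unit with probability 1/3 and removes one with probability 2/3. No capacity suffices, since every step may increase the energy. But if Player 0 takes the first action at energy zero and the second otherwise, the long-run average is 3/2. For noisy systems, the existence of a threshold is thus a question in its own right. In queueing theory, it is known as stabilizability.

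**Our contribution.** Our main theorem states that the existence of a threshold is undecidable for turn-based stochastic games with two resources. This holds for almost-sure thresholds and for thresholds in expectation.

The usual simulations of counter machines do not apply. The arena cannot test a resource for zero, and Player 0 can afford any bounded error by choosing a larger threshold. Hence, numbers have to be represented relative to a large unit $N$. One resource holds the represented number and the other is needed for arithmetic, which leaves no room for $N$.

Our construction does not store $N$. Instead, a simulation with unit $N$ can start only about once in $2^N$ steps, and it gives Player 0 a chance of about $2^{-N}$ to end the game. So she can afford a delay of about $2^N$ steps and a risk of about $2^{-N}$. A delay of $2^x$ steps now tests $x\le N$, and a risk of $2^{-x}$ tests $x\ge N$.

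Then, we consider thresholds that remain valid after every history. For one resource, their existence is in NP ∩ coNP, and it implies that Player 0 can enforce exponential tail bounds on the energy. This is a stochastic counterpart of the equivalence in [12]. For three resources, this problem is undecidable too.

Finally, we show that delay and risk can be traded against each other with a single resource. As a result, any algorithm for thresholds in expectation in dimension one would decide quadratic relations between logarithms of rationals. Decidability of that case remains open.

**Related work.** The closest work is [12], whose conclusion asks for a multi-dimensional extension. For a *given* threshold and no randomness, Bouyer et al. [3] proved decidability in dimension one and undecidability in higher dimensions. Their undecidability result does not carry over to the existence of a threshold, which is decidable for deterministic games (Remark 1). Stochastic average-energy games without a lower bound are studied in [1], and long-run averages in vector addition systems in [7, 8]. Almost-sure energy-parity objectives in one-dimensional stochastic games are in NP ∩ coNP [14].

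Gamarnik [9] proved stability undecidable for random walks in orthants whose transitions depend on which coordinates are zero. Our arenas have no such tests. For controlled branching queueing networks, which have no adversary, stabilizability is decidable and implies an exponential moment [5]. Our reduction uses Minsky's prime encoding [15] and the familiar device of letting one player dispute the claims of the other.

## 2 Definitions

An *arena* $\mathcal A$ of dimension $d$ has a finite set of vertices $V=V_0\uplus V_1$, an initial vertex $v_I$, and a non-empty finite set of actions at every vertex. An *action* is a rational probability distribution with finite support on $\mathbb Z^d\times V$. All numbers are encoded in binary.

At a vertex in $V_i$, Player $i$ picks an action, and an outcome $(z,v')$ is drawn. The weight $z$ is added to the $d$ *counters*, and the play moves to $v'$. We write $X_n$ for the counter values after $n$ steps, with $X_0=0$. Their sum $|X_n|$ is the *energy*, and
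$$\mathrm{Avg}_n=\frac1n\sum_{i<n}|X_i|.$$
A *configuration* is a vertex together with counter values.

Strategies may use the whole history and may randomize. A history is *consistent* with a strategy $\sigma$ of Player 0 if it has positive probability against some strategy of Player 1. We call $\sigma$ *safe* if no consistent history makes a counter negative. A safe strategy *meets* the threshold $t$

- *almost surely*, if $\Pr(\limsup_n \mathrm{Avg}_n\le t)=1$,
- *in expectation*, if $\limsup_n \mathbb E[\mathrm{Avg}_n]\le t$,
- *persistently*, if $\limsup_n \mathbb E[\mathrm{Avg}_n\mid h]\le t$ for every finite history $h$ of positive probability,

in each case against every strategy of Player 1. Bounding every counter separately would lead to the same existence questions.

**Problem 1.** Existence of an almost-sure threshold (of a threshold in expectation).
**Input:** An arena $\mathcal A$.
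**Question:** Can Player 0 meet some $t\in\mathbb N$ almost surely (in expectation)?

**Problem 2.** Existence of a persistent threshold.
**Input:** An arena $\mathcal A$.
**Question:** Can Player 0 meet some $t\in\mathbb N$ persistently?

**Remark 1.** If every action has a single outcome, these problems are decidable in every dimension, by the idea of [12]. Consider the Büchi game on configurations in which Player 0 must play safely and have energy at most $k$ infinitely often. If she wins it for some $k$, then a positional winning strategy bounds the energy, by König's Lemma. Otherwise, for every $k$, Player 1 can force every safe play to stay above $k$ eventually. So a threshold exists if, and only if, a capacity exists, which is decidable [11].

## 3 Finding Bounds in Two-dimensional Games

A two-counter machine has counters $c_1,c_2$, initially zero. An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Halting is undecidable [15].

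**Theorem 1.** *There are a constant $t_0$ and an algorithm that turns a two-counter machine $\mathcal M$ into a two-dimensional arena, whose only random choices are fair coin tosses, with the following properties.*

1. *If $\mathcal M$ does not halt, then Player 0 has a strategy that meets $t_0$ both almost surely and in expectation.*
2. *If $\mathcal M$ halts, then for every $K$, Player 1 has a strategy that ensures $\Pr(\liminf_n\mathrm{Avg}_n\ge K)\ge 1/2$ against every safe strategy.*

*Hence, both versions of Problem 1 are undecidable in dimension two.*

The last sentence follows because, in the second case, Fatou's Lemma gives $\liminf_n\mathbb E[\mathrm{Avg}_n]\ge K/2$.

The arena consists of a frame, which we reuse in later sections, and a body, which simulates $\mathcal M$.

### 3.1 Playing in Rounds

We describe arenas as programs over counters $x$ and $y$, where $y$ is omitted in dimension one. Every command is implemented by a fixed finite gadget.

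- **add** $w$ adds the vector $w$.
- **repeat** $w$ lets Player 0 add $w$ as often as she likes, possibly never.
- **check**$(x)$ lets Player 1 either proceed or *challenge*. A challenge moves the play for good to a vertex where Player 0 may idle or decrement any counter other than $x$. Other counters are checked in the same way.

After a challenge, the energy never drops below the value of the checked counter, and Player 0 can reduce it to that value.

The *frame* has parameters $p,q\in(0,1)$ and begins at **start**.

- **start:** Add 1 to $x$. Player 1 may go to **launch**. If he does not, go to **start** with probability $p$ and to **reset** otherwise.
- **launch:** Go to **exit** or to the body, with probability 1/2 each.
- **exit:** Player 0 either *stops*, which freezes all counters forever, or subtracts 1 from $x$. After a subtraction, go to **exit** with probability $q$ and to **reset** otherwise.
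- **reset:** For each counter in turn, Player 0 decrements it as often as she likes, and then it is checked. Then a new *round* begins at **start**.

A round lasts until the next one begins, possibly forever. The body is left only through **reset** or a challenge, and it contains a label **penalty**. The *cost* of a part of a play is the sum of the energy over its steps.

We give one sufficient condition for each player.

**Lemma 1.** *Suppose that for every $N\ge1$, Player 0 can play safely from the entry of the body with $(x,y)=(N,0)$ to the end of the round, emptying the counters at **reset**, so that the following hold against every strategy of Player 1.*

1. *The penalty is entered with probability at most $q^N$.*
2. *The cost until the penalty or the end of the round exceeds $s$ with probability at most $g_N(s)$, where $\sum_N p^N\int_0^\infty g_N(s)\,ds<\infty$.*
3. *Whenever the penalty is entered, the largest energy in the rest of the round has conditional expectation at most a constant $c$.*

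*Then she meets some threshold in expectation. If the rest of a round after entering the penalty almost surely has finite cost, the same strategy meets that threshold almost surely.*

*Proof.* In **exit**, she subtracts until $x=0$ and then stops. In **reset**, she always empties the counters. So the loop at **start** ends with $x=N$ with probability at most $p^{N-1}$. The cost of this loop, plus that of the rest of the round if the body is not entered, is at most $c'N^2$ for a constant $c'$.

Let $Y_j$ be the cost of round $j$ before any penalty, and let $Y_j=0$ if this round never begins. Given the past, $Y_j$ exceeds $s$ with probability at most
$$g(s)=\sum_{N\ge1}p^{N-1}\bigl(g_N(s/2)+\mathbf 1[c'N^2>s/2]\bigr).$$
The integral $t=\int_0^\infty g(s)\,ds$ is finite. Thus, the $Y_j$ can be coupled below independent, identically distributed variables of mean at most $t$. Hence $\mathbb E[Y_j]\le t$, and almost surely $\limsup_n\frac1n\sum_{j\le n}Y_j\le t$.

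A launch with $x=N$ leads to a stop with probability $q^N/2$, and to the penalty with at most that probability. A play contains at most one stop. So the expected number of penalties in the whole play is at most 1.

The first $n$ steps lie in the first $n$ rounds. Penalties contribute at most $c$ to the expected energy at any time. Therefore, $\mathbb E[\mathrm{Avg}_n]\le t+c$. Under the additional assumption, the total cost of all penalties is almost surely finite, so $\limsup_n \mathrm{Avg}_n\le t$ almost surely. ∎

For Player 1, fix an integer $K\ge1$. A step is *high* if the energy is at least $K$, and *low* otherwise. Player 1 is *$K$-strict* if he challenges exactly when the checked counter is at least $K$. All steps after such a challenge are high. For one visit to the body, let $H$ and $L$ be the numbers of high and low steps, where $H=\infty$ after a challenge.

**Lemma 2.** *Suppose there are $\gamma>1$ and $C$ with the following property. For all large $N$, whenever the body is entered with $x=N$ and $y<K$, Player 1 has a $K$-strict strategy that ensures*
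$$\mathbb E[L]\le C\qquad\text{and}\qquad \mathbb E\bigl[\min\bigl(H,(pq)^{-N}\bigr)\bigr]\ge(\gamma/p)^N$$
*against all safe play. Then he has a strategy that ensures $\Pr(\liminf_n\mathrm{Avg}_n\ge K)\ge1/2$ against every safe strategy.*

*Proof.* Let $\Lambda=1/(pq)$. The hypothesis implies $\gamma\le1/q<\Lambda$. Player 1 is $K$-strict throughout, so every round begins with all counters below $K$.

In an *$N$-round*, he launches exactly when $x=N$ and uses the given strategy in the body. For $N>K$, the probability of a launch lies between $p^N$ and $p^{N-K}$. Say that Player 0 *escapes* if she stops with energy below $K$, which takes more than $N-K$ subtractions in **exit**. Put $H=0$ if the body is not entered. Given any past, an $N$-round has the following properties.

- (a) She escapes with probability at most $\Lambda^{K-N}$.
- (b) $\mathbb E[\min(H,\Lambda^N)]\ge\gamma^N/2$.
- (c) The expected number of low steps, not counting those after an escape, is at most $C+O(K)$.

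Property (c) holds because each loop of the frame changes the energy strictly monotonically.

Player 1 plays in stages $N=N_0,N_0+1,\dots$, where stage $N$ consists of $R_N=\lceil\Lambda^N\gamma^{-N/2}\rceil$ many $N$-rounds. By (a), for large $N_0$ the probability that she ever escapes is at most 1/2. We show that almost every other play satisfies $\liminf_n\mathrm{Avg}_n\ge K$.

If some round never ends, then by (c) it almost surely has finitely many low steps, and we are done. So consider the plays in which all stages are completed.

Let $H_N$ be the sum of $H$ over stage $N$. As $e^{-u}\le1-u/2$ on $[0,1]$, property (b) yields $\mathbb E[\exp(-H/\Lambda^N)]\le1-\gamma^N\Lambda^{-N}/4$ for each round, given the past. Multiplying over the stage gives
$$\mathbb E\bigl[\exp(-H_N/\Lambda^N)\cdot\mathbf 1[\text{stage }N\text{ is completed}]\bigr]\le\exp(-\gamma^{N/2}/4).$$
So stage $N$ is completed with $H_N\le\Lambda^N$ with probability at most $\exp(1-\gamma^{N/2}/4)$.

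The numbers $R_N$ grow geometrically. Hence, the expected number of low steps counted in (c) up to the end of stage $N+1$ is $O(R_N)$. By Markov's inequality, this number exceeds $\Lambda^N\gamma^{-N/4}$ with probability $O(\gamma^{-N/4})$.

Both probabilities are summable in $N$. By the Borel–Cantelli Lemma, for all large $N$, the fraction of low steps so far is at most $\gamma^{-N/4}$ at every moment of stage $N+1$. Thus, $\liminf_n\mathrm{Avg}_n\ge K$. ∎

### 3.2 Simulating a Counter Machine

Let $p=q=1/2$, and let $\pi_1=2$ and $\pi_2=3$. After a launch with $x=N$, the counters of $\mathcal M$ are meant to be represented by $x=N2^{c_1}3^{c_2}$ and $y=0$. For $a/b\in\{2/1,\,3/1,\,1/2,\,1/3\}$, we use the macro

> **scale**$(a/b)$: add $(-b,a)$; repeat $(-b,a)$; check$(x)$; repeat $(1,-1)$; check$(y)$.

The body begins at the first instruction of $\mathcal M$. Before every instruction, the play goes to **reset** with probability 15/16. Otherwise, the instruction is executed as follows.

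- *Increment of $c_i$:* Execute scale$(\pi_i)$ and go to the next instruction.
- *Test of $c_i$:* Player 1 claims that $c_i$ is zero or that it is positive. Player 0 accepts or objects. If she accepts, the play follows the claimed branch, executing scale$(1/\pi_i)$ in the positive case. If she objects, go to **decode**.
- *Halt:* Execute check$(x)$ and go to **reset**.

The rest of the body settles objections.

- **decode:** Player 0 executes scale$(1/2)$ some number of times and then scale$(1/3)$ some number of times. Her choice has to contradict the claim: she executes scale$(1/\pi_i)$ at least once if the claim was "zero", and never if it was "positive". Then go to **compare**.
- **compare:** Go to **delay** or to **risk**, with probability 1/2 each.
- **delay:** Player 0 makes a sequence of *attempts*. During an attempt, she repeatedly either adds $(-1,1)$ or leaves through check$(x)$ to **reset**. Each addition is a *miss* with probability 1/2. The fourth miss ends the attempt. The next attempt begins after repeat $(1,-1)$ and check$(y)$.
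- **risk:** Player 0 either goes to **penalty** or subtracts 1 from $x$. After a subtraction, go to **risk** or to **reset**, with probability 1/2 each.
- **penalty:** Add 1 to $x$, and keep doing so with probability 1/2 each time. Then, as long as a trial of probability 1/4 succeeds, execute scale$(2)$. Then go to **delay**.

All these probabilities can be realized by fair coins.

Let $u_m(r)$ be the probability of at most three misses in $m$ independent trials, each of which is a miss with probability $1-r$. It is non-increasing in $m$, and for fixed $r\in(0,1)$,
$$u_m(r)\ge r^m\qquad\text{and}\qquad u_m(r)=\Theta\bigl((m+1)^3r^m\bigr).\tag{1}$$

The next two lemmas prove Theorem 1.

**Lemma 3.** *If $\mathcal M$ does not halt, then Player 0 has a strategy that meets a threshold independent of $\mathcal M$ almost surely and in expectation.*

*Proof.* She runs every repeat as long as possible, and she leaves **delay** and **risk** of her own accord only when $x=0$. She accepts true claims and objects to false ones. In **decode**, she divides $c_1$ times by 2 and $c_2$ times by 3, which contradicts the false claim.

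Then the representation is exact, the halting instruction is never reached, and **compare** is entered with $(x,y)=(N,0)$. Every checked counter is zero, so she reduces the energy to zero after a challenge. We verify the conditions of Lemma 1, with constants that do not depend on $\mathcal M$.

*Condition 1.* The penalty is entered only if the play remains in **risk** after $N$ subtractions. This has probability at most $2^{-N}$.

*Condition 2.* Let $J$ be the number of executed instructions, so $\Pr(J\ge j)\le16^{-j}$. Before the penalty, the energy is at most $3^JN$, and there are at most $2J$ executions of scale. The cost outside **delay** is therefore $O((J+1)9^JN^2)=O(10^JN^2)$. It is dominated by a variable of mean $O(N^2)$ whose law does not depend on Player 1.

In **delay**, the energy is $N$. An attempt has bounded expected length and succeeds with probability $u_N(1/2)$. By Wald's identity and (1), an unchallenged delay has expected cost $O(N/u_N(1/2))=O(2^N/N^2)$. Its law depends only on $N$, and a challenge only shortens it.

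Adding the two tail bounds at $s/2$ gives a function $g_N$ with $\int_0^\infty g_N(s)\,ds=O(N^2+2^N/N^2)$. This is summable with weights $2^{-N}$.

*Condition 3.* The penalty is entered with empty counters. Its increments have mean 2, and its doublings contribute an independent factor of mean at most 3/2. So the largest energy has mean at most 3. Almost surely, the round then ends or a challenge occurs, and in both cases the cost is finite. ∎

**Lemma 4.** *If $\mathcal M$ halts, then the hypothesis of Lemma 2 holds for every $K\ge1$.*

*Proof.* Let the run of $\mathcal M$ have $k$ instructions. Player 1 is $K$-strict and makes only true claims. Constants may depend on $K$ and $\mathcal M$, but not on $N$ or on Player 0. We take $N$ large.

*Errors.* Suppose scale$(a/b)$ is entered with $y<K$ and is not challenged. Its first loop leaves some $\rho<K$ in $x$. It ends with values $(x',y')$ satisfying $y'<K$ and $x'+y'=\rho+y+\frac ab(x-\rho)$. Hence,
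$$\Bigl|x'-\frac ab\,x\Bigr|\le3K.\tag{2}$$
So $x=N2^{c_1}3^{c_2}+O(1)$ at each of the at most $k$ instructions. In particular, Player 1 challenges at the halting instruction.

Suppose Player 0 objects, and then divides $a'$ times by 2 and $b'$ times by 3 without being challenged. These numbers are finite, since every division lowers the energy. A division at least halves the previous error and adds at most $3K$. Thus, **compare** is entered with
$$x=N2^{c_1-a'}3^{c_2-b'}+O(1)\qquad\text{and}\qquad y<K.$$
The claim was true, so $(a',b')\ne(c_1,c_2)$, and the coefficient of $N$ is not 1. The run of $\mathcal M$ is finite, so only finitely many of the possible coefficients are at least 1/2. Hence, there is a constant $\delta\in(0,1/2)$ such that on entering **compare**,
$$|x-N|\ge\delta N.\tag{3}$$

*Delays.* Suppose **delay** is entered with $x\ge m>2K$ and $y<K$. The energy is constant during the delay, and every attempt begins with $y<K$. To leave unchallenged, Player 0 needs more than $m-2K$ additions in one attempt. So each attempt releases her with probability at most $u_{m-2K}(1/2)$. Every attempt contains a high step. By (1) and a union bound,
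$$H=\Omega(2^m/m^3)\quad\text{with probability at least }1/2.\tag{4}$$

*High steps.* With probability at least $16^{-k}$, the simulation is not sent to **reset** by the coins. Then either a challenge occurs, so that $H=\infty$, or **compare** is entered and (3) holds. We distinguish the two cases of (3).

If $x\ge(1+\delta)N$, then **delay** is chosen with probability 1/2. By (4), the conditional expectation of $\min(H,4^N)$ is $\Omega(2^{(1+\delta)N}/N^3)$.

If $x\le(1-\delta)N$, then Player 0 can subtract at most $(1-\delta)N$ times in **risk**. So the penalty is entered with probability at least $\frac12 2^{-(1-\delta)N}$. There, the increments produce $x\ge4K$ with probability at least $2^{-4K}$. By (2), every unchallenged scale$(2)$ then at least doubles $x-3K$. With probability $\Omega(N^{-2})$, the coins ask for at least $\log_2(3N)$ doublings. Then a challenge occurs, or **delay** is entered with $x\ge3N$. By (4), we get $H\ge4^N$ with probability at least 1/2. So the conditional expectation of $\min(H,4^N)$ is
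$$\Omega\bigl(2^{-(1-\delta)N}N^{-2}4^N\bigr)=\Omega\bigl(2^{(1+\delta)N}/N^2\bigr).$$

Altogether, $\mathbb E[\min(H,4^N)]\ge(2\gamma)^N$ for $\gamma=2^{\delta/2}$ and all large $N$.

*Low steps.* We go through the parts of the body.

- While instructions are executed, the energy is at least $N-O(1)$, so no step is low.
- In **decode**, the energy never rises and falls with every division. This allows $O(K^2)$ low steps.
- There are $O(K)$ low steps in **risk**, in the increments of **penalty**, and in each doubling. The expected number of doublings is bounded.
- In a delay with energy below $K$, each attempt takes $O(K)$ steps. With probability at least $2^{-K}$ it has no miss, in which case Player 0 has to leave.

Hence, $\mathbb E[L]=O(1)$. ∎

Note that the reduction is from non-halting. So the positive instances of Problem 1 are not recursively enumerable, and no effectively checkable class of finite certificates covers all of them.

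## 4 Finding Persistent Bounds

The strategy of Lemma 3 tolerates a bad event because the game is likely to end before that event has occurred often. A persistent threshold has to remain valid however unlikely the past was. We show that this requirement leads to a simple characterization in dimension one, and to undecidability in dimension three.

### 4.1 One Dimension

**Theorem 2.** *In dimension one, Problem 2 is in NP ∩ coNP. On a positive instance, Player 0 meets a threshold persistently with a strategy for which there are $C,\theta>0$ such that $\Pr(X_n\ge k)\le Ce^{-\theta k}$ for all $n$, all $k$, and all strategies of Player 1.*

We use two known results on one-dimensional games.

- *Energy games* [2, 6]. Let Player 1 also choose the outcomes of actions. Player 0 has a single positional strategy that keeps the energy non-negative from every configuration where this is possible. Whether it is possible from a given configuration, or from a given vertex with some initial energy, is in NP ∩ coNP.
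- *Stochastic mean-payoff games* [13]. Ignore the lower bound, and let Player 0 minimize the weights. The $\beta$-discounted values satisfy $f_\beta(v)=\operatorname{opt}\mathbb E[z+\beta f_\beta(v')]$, where opt is the minimum over the actions at $v\in V_0$ and the maximum at $v\in V_1$. As $\beta\to1$, the number $(1-\beta)f_\beta(v)$ tends to the mean-payoff value of $v$. Both players have positional optimal strategies for the mean payoff, so comparing this value with zero is in NP ∩ coNP.

Call $U\subseteq V$ *closed* if all actions at Player 1's vertices in $U$, and at least one action at each of Player 0's vertices in $U$, surely stay in $U$. Keeping only the actions that stay in $U$ gives an arena $\mathcal A[U]$.

A closed set $D$ is *draining* if all mean-payoff values in $\mathcal A[D]$ are negative. Enlarging a closed set only gives Player 0 more options. So unions of draining sets are draining, and every closed $U$ has a largest draining subset $\mathrm{Drain}(U)$.

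A closed set $U$ is a *core* if Player 0 can achieve each of the following, separately, from every vertex of $\mathcal A[U]$ and for all outcomes:

- (↑) keep the accumulated weight above some constant;
- (↓) keep the accumulated weight below some constant until $\mathrm{Drain}(U)$ is visited, if it ever is.

Again, unions of cores are cores, so there is a largest core.

**Lemma 5.** *Let $D$ be closed and non-empty, and consider the actions of $\mathcal A[D]$.*

1. *If $D$ is draining, there are $\varphi\colon D\to\mathbb R$ and $\eta>0$ such that $\mathbb E[z+\varphi(v')]\le \varphi(v)-\eta$ for all actions at Player 1's vertices $v$, and for some action at each of Player 0's vertices $v$.*
2. *Otherwise, there are a non-empty $D'\subseteq D$ and $\varphi\colon D'\to\mathbb R$ with the following property. All actions at Player 0's vertices $v\in D'$, and some action at each of Player 1's vertices $v\in D'$, stay in $D'$ and satisfy $\mathbb E[z+\varphi(v')]\ge \varphi(v)$.*

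*Proof.* In the first case, choose $\beta$ such that $f_\beta$ is negative everywhere, and let $\varphi=\beta f_\beta$.

In the second case, let $m_\beta=\max_v f_\beta(v)$. Then $(1-\beta)m_\beta$ tends to the largest mean-payoff value $g$, and $g\ge0$. Along a suitable sequence $\beta\to1$, the maximum is attained at a fixed vertex, and $f_\beta-m_\beta$ converges to some $\varphi\colon D\to[-\infty,0]$. Subtract $\beta m_\beta$ from the equation for $f_\beta$ and pass to the limit. This yields $\varphi(v)+g=\operatorname{opt}\mathbb E[z+\varphi(v')]$. Let $D'$ be the set where $\varphi$ is finite. ∎

**Lemma 6.** *Let $U$ be the largest core. Player 0 meets some threshold persistently if, and only if, $v_I\in U$ and she has a safe strategy in $\mathcal A[U]$. In this case, she also achieves the tail bound of Theorem 2.*

*Proof.* Let $W\ge1$ bound the absolute values of the weights.

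First, let $\sigma$ meet $t$ persistently. Let $S$ be the set of configurations reached by histories consistent with $\sigma$, and let $U'$ be the set of their vertices. Then $U'$ is closed. It satisfies (↑), because $\sigma$ is safe.

Let $D$ be the set of vertices that occur in $S$ with infinitely many energy levels. Choose $B$ such that every configuration in $S$ with energy above $B$ has its vertex in $D$. From a configuration in $S$ with energy above $B+W$, every action of Player 1 and every action used by $\sigma$ stays in $D$. In particular, $D$ is closed.

Suppose $D$ is not draining, and take $D'$ and $\varphi$ from Lemma 5. Consider a consistent history that ends in $D'$ with a large energy $x$, and count time from there. Let $T$ be the first time at which the energy is at most $B+W$. Until then, Player 1 can make $X_n+\varphi(v_n)$ a submartingale, where $v_n$ is the current vertex. As the energy is non-negative,
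$$\mathbb E[X_n]\ge\mathbb E[X_{\min(n,T)}]-(B+W)\ge x-2\max|\varphi|-(B+W)$$
for every $n$. For large $x$, this contradicts persistence.

So $D\subseteq\mathrm{Drain}(U')$. Since $\sigma$ bounds the energy outside $D$, the set $U'$ satisfies (↓). Thus, $U'$ is a core, $v_I\in U'\subseteq U$, and $\sigma$ is a safe strategy in $\mathcal A[U]$.

For the other direction, let $D=\mathrm{Drain}(U)$. Both (↑) and (↓) are energy games: for (↓), negate the weights and turn the vertices of $D$ into sinks of weight zero. Take positional strategies $\sigma_\uparrow$ and $\sigma_\downarrow$ for them, where $\sigma_\uparrow$ is safe from $(v_I,0)$. Choose $B\ge 0$ such that, from every vertex, $\sigma_\uparrow$ never loses more than $B$, and $\sigma_\downarrow$ never gains more than $B$ up to the first visit to $D$.

Player 0 uses $\sigma_\uparrow$ when the energy is below $B+W$. Otherwise, she uses $\sigma_\downarrow$ outside $D$ and the actions from the first part of Lemma 5 inside $D$. This is safe, as every stretch of $\sigma_\uparrow$ after the first begins with energy at least $B$.

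Every stretch with energy at least $B+W$ begins below $B+2W$. It stays below $2B+2W$ until it reaches $D$, and then it remains in $D$. Extend $\varphi$ by zero outside $D$. Whenever $X_n\ge2B+2W$, the quantity $X_n+\varphi(v_n)$ has expected change at most $-\eta$, and its changes are always bounded.

We finish with the exponential drift argument of [10]. For small $\theta>0$, a second-order expansion shows that $\Phi_n=\exp(\theta(X_n+\varphi(v_n)))$ satisfies
$$\mathbb E[\Phi_{n+1}\mid\text{history}]\le\lambda\Phi_n+c$$
with constants $\lambda<1$ and $c$. So $\limsup_n\mathbb E[\Phi_n\mid h]\le c/(1-\lambda)$ after every history $h$, which yields a persistent threshold. Also, $\mathbb E[\Phi_n]\le\Phi_0+c/(1-\lambda)$ for all $n$, which yields the tail bound by Markov's inequality. ∎

*Proof of Theorem 2.* To compute $\mathrm{Drain}(U)$, repeatedly remove the vertices of non-negative mean-payoff value in the current subarena and pass to the largest closed subset. No vertex of a draining subset is ever removed. The largest core is computed in the same way, starting from $V$ and removing the vertices at which (↑) or (↓) fails. One more energy game decides the condition of Lemma 6.

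This is a polynomial-time algorithm with oracles in NP ∩ coNP, so the problem is in NP ∩ coNP. ∎

### 4.2 Three Dimensions

**Theorem 3.** *In dimension three, Problem 2 is undecidable, even if Player 1 owns no vertex.*

*Proof.* We modify the arena of Section 3 by storing $N$ in a third counter $z$. This counter is incremented together with $x$ at **start** and is treated like the others at **reset**. A launch always enters the body. We replace **compare** by

> repeat $(-1,0,-1)$; check$(x)$; check$(z)$; go to **reset**.

Suppose $\mathcal M$ does not halt, and let Player 0 play as in Lemma 3. Every checked counter is zero. A round in which the loop at **start** ends with $x=N$ has expected cost $O(N^2)$, so every round has expected cost at most some constant $t$. After any history, the rest of the current round has finite expected cost. Hence, she meets $t$ persistently.

Suppose $\mathcal M$ halts, and fix a safe strategy and $K$. In the first round, let Player 1 launch at a large $N$ and play as in Lemma 4. With positive probability, he challenges, or **compare** is entered with $|x-z|\ge\delta N\ge K$ by (3). The new loop preserves $x-z$, so in the latter case he challenges as well. Thus, after some consistent history the energy stays at least $K$ forever. As $K$ is arbitrary, the strategy meets no threshold persistently.

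Finally, replace each choice of Player 1 by a fair coin. This fixes one of his strategies and keeps all consistent histories possible, so both arguments remain valid. ∎

## 5 Tradeoffs in One-dimensional Games

In this section, we return to thresholds in expectation. We show that delay can be traded for risk with a single counter, and that the exchange rate can determine the winner.

Fix rationals $p,q,r,s\in(0,1)$. We use the one-dimensional frame with parameters $p$ and $q$. In the body, Player 0 first decrements $x$ as often as she likes. Then a sequence of *iterations* follows. In each of them, she increments $x$ as often as she likes, and the resulting value is the *height* of the iteration. A fair coin then selects one of two *runs*.

- *Risk:* She repeatedly either goes to **penalty** or subtracts 1. After each subtraction, the run continues with probability $rs$. Otherwise, the next iteration begins.
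- *Attempt:* She repeatedly either leaves through check$(x)$ to **reset** or subtracts 1. Each subtraction is a miss with probability $1-r$. At the fourth miss, the next iteration begins.

At **penalty**, add 1 to $x$ and keep doing so with probability 1/2 each time. Then execute check$(x)$ and go to **reset**.

A greater height makes the penalty less likely, but it keeps her in the body for longer.

**Theorem 4.** *In this one-dimensional arena, Player 0 meets some threshold in expectation if, and only if,*
$$\log p\cdot\log s\ \ge\ \log q\cdot\log r.$$

*Proof.* Let $\mu=\log q/\log s$. Then $s^\mu=q$, and the inequality is equivalent to $p\le r^\mu$.

First, let $p\le r^\mu$. After a launch with $x=N$, Player 0 uses the height $m=\lceil\mu N\rceil$ in every iteration and subtracts as long as possible. An iteration leads to the penalty with probability $(rs)^m/2$, and it lets her leave with $x=0$ with probability $u_m(r)/2$. By (1), the penalty is entered with probability at most $s^m\le q^N$.

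A run and the increments that follow it have bounded expected length. So the cost before the penalty has expectation
$$O\bigl(N^2+m/u_m(r)\bigr)=O\bigl(N^2+p^{-N}/N^2\bigr),$$
and its law does not depend on Player 1. The largest energy after entering the penalty has mean 2. Hence, Lemma 1 applies.

Now, let $p>r^\mu$. Choose $\nu\in(0,\mu)$ with $p>r^\nu$, and note that $s^\nu>q$. We verify the hypothesis of Lemma 2 for a $K$-strict Player 1 and arbitrary $K$.

Call a run *deep* if Player 0 has to choose in it at energy at most $K$. From such a moment, with probability at least $(rs)^K$, the next $K$ subtractions would neither end the run nor be misses. In that case, she has to leave the sequence of iterations. So the expected number of deep runs is bounded. Apart from $O(K)$ steps at the beginning and in the penalty, low steps occur only in deep runs and in the increments that follow them. Hence, $\mathbb E[L]=O(1)$.

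Call an iteration *tall* if its height is at least $\nu N$, and *short* otherwise. Say that she is *released* if she leaves an attempt unchallenged.

An iteration of height $x$ releases her with probability at most $u_{\max(x-K,0)}(r)$, and it leads to the penalty with probability at least $(rs)^x/2$. Summing over the short iterations and using (1), we obtain
$$\Pr(\text{penalty})\ge\Omega\bigl(s^{\nu N}/N^3\bigr)\cdot\Pr(\text{release in a short iteration}).$$
A tall iteration releases her with probability $O(N^3r^{\nu N})$. So there is an integer $\ell=\Omega(r^{-\nu N}/N^3)$ such that she is released in one of the first $\ell$ tall iterations with probability at most 1/4.

For large $N$, every tall iteration contains a high step. Also, $H=\infty$ after a challenge, and almost surely if the body is never left. Thus, one of the following events has probability at least 1/4: release in a short iteration, the penalty, or $H\ge\ell$.

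In the first two cases, the penalty has probability $\Omega(s^{\nu N}/N^3)$, and it leads to $H=\infty$ with probability at least $2^{-K}$. So in every case,
$$p^N\,\mathbb E\bigl[\min(H,(pq)^{-N})\bigr]\ \ge\ \Omega(N^{-3})\cdot\min\Bigl(\frac{s^\nu}{q},\ \frac{p}{r^\nu},\ \frac1q\Bigr)^{N}.$$
The minimum is greater than 1, so Lemma 2 applies. By Fatou's Lemma, she meets no threshold in expectation. ∎

By applying Theorem 4 twice, an algorithm for thresholds in expectation in dimension one would decide whether $\log p\cdot\log s=\log q\cdot\log r$ for given rationals in $(0,1)$. The four exponentials conjecture (see [16]) predicts when this equality holds. We know of no algorithm for it whose correctness has been proved unconditionally.

## 6 Conclusion

We studied the existence of bounds on the average energy in stochastic games. Without randomness, this question is decidable in every dimension. With fair coins, it is undecidable in dimension two, both almost surely and in expectation. For persistent bounds, it is in NP ∩ coNP in dimension one and undecidable in dimension three.

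Two cases remain open: Problem 1 in dimension one, and Problem 2 in dimension two. For thresholds in expectation in dimension one, Theorem 4 suggests looking for an algorithm that relies on a conjecture from transcendental number theory.
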